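# The Bias of Two-Time-Scale Stochastic Approximation on a Manifold of Equilibria: A Third Time Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias bounds for two-time-scale stochastic approximation (TTSA) with step-sizes $\alpha\gg\beta$ rely on a restoring force toward an isolated equilibrium. We ask what becomes of the bias when the slow equilibria form a manifold. For smooth dynamics and Markovian noise whose kernel depends on the iterates, we show that it becomes a velocity. On a third time scale, of $1/(\alpha\beta)$ iterations, the slow iterate follows an explicit deterministic flow on the manifold. The mean-squared error is $O(\beta/\alpha+\alpha^2)$, and both terms are tight. If this flow is gradient-like and the noise is nondegenerate, every steady state concentrates on the sinks of the flow, with Gaussian fluctuations whose variance has order $\beta/\alpha$. This holds for every polynomial separation of the step-sizes. For decreasing step-sizes, $\sum_k\alpha_k\beta_k<\infty$ is the exact condition for the slow iterate to converge on every instance.

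## 1 Introduction

Actor-critic methods, bilevel optimization and descent-ascent algorithms update two vectors at different speeds:
$$
x_{k+1}=x_k-\alpha_k f(x_k,y_k,\xi_{k+1}),\qquad y_{k+1}=y_k-\beta_k g(x_k,y_k,\xi_{k+1}).\tag{1}
$$
Here $x_k\in\mathbb R^{d_x}$, $y_k\in\mathbb R^{d_y}$, and $(\xi_k)$ is the noise. Unless stated otherwise, the step-sizes are constants $\alpha\gg\beta$.

The ODE method [3] replaces $f,g$ by their averages $\bar f,\bar g$. It predicts that within about $1/\alpha$ steps, $x_k$ approaches the root $h(y_k)$ of $\bar f(\cdot,y_k)$. Within about $1/\beta$ steps, $y_k$ approaches an equilibrium of
$$
\dot y=-G(y),\qquad G(y)\triangleq\bar g(h(y),y).\tag{2}
$$
Lamouri, Baudry and Gast [14] quantify this prediction when (2) has a single, strongly attracting equilibrium. They bound the mean-squared error (MSE) and the bias by $O(\alpha+\beta^2/\alpha^2)$.

The last example in their appendix lies outside that theory. Its field $G$ vanishes on a whole circle, and a non-Lipschitz coupling keeps the iterates moving around it. This suggests a question about smooth systems: *what does the bias do in directions where nothing pulls the iterate back?* Such directions arise when the slow parameter is redundant or has a continuous symmetry.

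According to (2), the iterate stops at the first equilibrium it reaches. We show that it keeps moving, and we determine where it goes.

**Contributions.** Let $M$ be the manifold of equilibria. We identify a vector field $W$ on $M$, built from the curvature of the updates and the memory of the noise.

Theorem 1 shows that $y_k$ follows $\dot u=W(u)$ in the time $t=\alpha\beta k$, with MSE $O(\beta/\alpha+\alpha^2)$. It only requires $\alpha$ and $\beta/\alpha$ to be below a constant. Theorem 2 shows that both error terms are necessary. Theorem 3 gives the resulting convergence criterion for decreasing step-sizes.

Theorem 4 treats the infinite horizon. When $W$ is gradient-like, the algorithm selects the sinks of $W$ out of the continuum $M$. The steady-state MSE lies between $c\beta/\alpha$ and $C(\beta/\alpha+\alpha^2)$. For a unique sink, we also bound the bias by $O(\alpha+\beta/\alpha)$ and identify the limiting law.

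**Outline.** Section 2 reviews earlier work and Section 3 gives the assumptions. Sections 4 and 5 contain the finite-time and steady-state results, with proof overviews. Section 6 computes $W$ in examples. Complete proofs are in the appendix.

## 2 Related Work

**Bias at an isolated equilibrium.** For one time scale and an iterate-dependent kernel, the first-order bias is computed in [1]. For linear TTSA, [13] obtains a bias of order $\alpha+\beta$ and a slow variance of order $\beta$. For nonlinear TTSA, [8] proves decoupled MSE rates, and [14] gives the bounds quoted above. A stationary bias expansion, uniform in $\beta/\alpha$, is derived in [16] for exogenous noise under a localization hypothesis. Our coefficient $b$ in (3) has the same two ingredients as the coefficients of [1,16]. All these results concern an isolated equilibrium.

**TTSA with many equilibria.** Non-expansive slow maps are studied in [18], where the object is the rate of decay of a fixed-point residual. A residual does not detect motion within the solution set.

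**Noisy dynamics near a manifold.** Katzenberger [10] derives diffusion limits on an attracting manifold by composing the process with the limit map of the deterministic flow. We use this idea too. Li, Wang and Arora [15] apply it to stochastic gradient descent.

The closest result is due to Shalova, Schlichting and Peletier [19]. They show that gradient descent with step $\beta$ and injected i.i.d. noise of small variance $\sigma^2$ follows a constrained gradient flow over $1/(\beta\sigma^2)$ steps. Formally, our time scale is theirs with $\sigma^2=\alpha$. Their theorem does not cover (1), because the fast error is correlated over $1/\alpha$ steps and reacts to the slow iterate. It is also a limit theorem on bounded rescaled horizons, whereas we obtain a tight rate and describe the steady state.

**Techniques.** We use Poisson equations and perturbed test functions [2,12]. Our change of variables is a nonlinear relative of the decouplings in [11,14] and of Fenichel's fibration [6]. Concentration of invariant laws on stable equilibria is studied, for one time scale, in [7]. Characteristic functions are used to identify stationary limits in [4].

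## 3 Assumptions

Smooth means $C^\infty$. Let $M\subset\mathbb R^{d_y}$ be a compact smooth submanifold without boundary, of dimension at least one. Let $\mathcal U=\{y:\operatorname{dist}(y,M)<r_0\}$ be a tube on which the nearest-point projection $p:\mathcal U\to M$ is well defined and smooth. We write $z=(x,y)$ and denote the natural filtration by $(\mathcal F_k)$.

The first three assumptions are smooth versions of those in [14].

**A.1.** Almost surely, all iterates lie in a fixed compact set $\mathcal X\times\mathcal Y\subset\mathbb R^{d_x}\times\mathcal U$.

**A.2.** The noise takes values in a finite set $\Xi$, and $\mathbb P(\xi_{k+1}=\xi'\mid\mathcal F_k)=K_{z_k}(\xi_k,\xi')$. Each $K_z$ is unichain. The functions $f,g,K$ are smooth in $z\in\mathbb R^{d_x}\times\mathcal U$.

Let $\pi_z$ be the stationary law of $K_z$. For a smooth function $\psi(z,\xi)$, put $\bar\psi(z)=\pi_z[\psi(z,\cdot)]$, and define $v_\psi$ by
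$$
(I-K_z)v_\psi=K_z\psi-\bar\psi,\qquad \pi_z[v_\psi]=0.
$$
The eigenvalue $1$ of $K_z$ is simple. Hence $\pi_z$ and the centered solutions of Poisson equations are smooth in $z$, even for periodic chains.

**A.3.** There is $\mu_f>0$ such that $\langle\bar f(x_1,y)-\bar f(x_2,y),x_1-x_2\rangle\ge\mu_f\|x_1-x_2\|^2$ for all $x_1,x_2\in\mathbb R^{d_x}$ and $y\in\mathcal U$.

Thus $h$ is well defined and smooth. The last assumption replaces the point $y^*$ of [14] by $M$.

**A.4.** The field $G$ vanishes on $M$. There is $\mu_g>0$ such that $\langle G(y),y-p(y)\rangle\ge\mu_g\|y-p(y)\|^2$ on $\mathcal U$.

Under A.4, the solution of (2) started at $y\in\mathcal U$ converges to a point $\Pi(y)\in M$. At $u\in M$, the Jacobian $DG(u)$ vanishes on $T_uM$, and $\langle DG(u)n,n\rangle\ge\mu_g\|n\|^2$ for normal vectors $n$. Its range is therefore complementary to $T_uM$. We let $P(u)$ be the projection onto $T_uM$ along this range.

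**Notation.** For a bilinear map $Q$ and a matrix $\Sigma$, we write $Q:\Sigma=\sum_{i,j}\Sigma_{ij}Q[e_i,e_j]$. Positive constants $c,C$ may change from line to line. They never depend on the step-sizes or on $k$.

## 4 The Finite-Time Analysis on the Manifold

We first define the limiting field. With derivatives evaluated at $(h(y),y)$, set
$$
A(y)=D_x\bar f,\qquad B(y)=(D_x\bar g)A(y)^{-1}.
$$
The effective slow update is $w(x,y,\xi)=g(x,y,\xi)-B(y)f(x,y,\xi)$. At a point where $\bar\psi=0$, the long-run covariance of $\psi$ is
$$
\Gamma_\psi=\pi\big[\psi\psi^\top+\psi v_\psi^\top+v_\psi\psi^\top\big].
$$
Let $\Sigma(y)$ solve $A\Sigma+\Sigma A^\top=\Gamma_f$. Again evaluating at $(h(y),y)$, define
$$
b(y)=\tfrac12D_x^2\bar w:\Sigma-\pi\big[(D_xv_w)f\big],\qquad W(u)=-P(u)b(u)\quad(u\in M).\tag{3}
$$
The first term of $b$ comes from curvature. The second comes from memory and vanishes for i.i.d. noise.

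### 4.1 Main result

**Theorem 1.** *Assume A.1–A.4. Let $u(\cdot)$ solve $\dot u=W(u)$ with $u(0)=\Pi(y_0)$. There is $\eta>0$ such that, if $\alpha\le\eta$ and $\beta\le\eta\alpha$, then for every $T>0$ and every $k\le T/(\alpha\beta)$,*
$$
\mathbb E\|y_k-u(\alpha\beta k)\|^2\le\underbrace{Ce^{-\mu_g\beta k/2}}_{\text{approach to }M}+\underbrace{C_T\Big(\frac\beta\alpha+\alpha^2\Big)}_{\text{error on the third time scale}}.
$$

*Proof overview.* The drift to be detected has size $\alpha\beta$. The fast fluctuations contribute a much larger term, of size $\beta\sqrt\alpha$, to each slow step. We therefore change variables before estimating anything.

Put $\varepsilon=\beta/\alpha$. We correct $y$ for its future displacement due to the current values of $x$ and $\xi$. We then map the corrected variable to a point $U\in M$. The drift of $U$, divided by $\beta$, is smooth in $(\alpha,\varepsilon)$ up to both axes. Since $\alpha\varepsilon=\beta$, it is determined within $O(\beta)$ by its values on these axes.

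On the axis $\varepsilon=0$, we expand in $\alpha$. On the axis $\alpha=0$, we cancel the linear coupling exactly in $\varepsilon$. The outcome is
$$
\mathbb E[U_{k+1}-U_k\mid\mathcal F_k]=\alpha\beta W(U_k)+O(\beta^2+\alpha^2\beta+\beta\varepsilon\rho_k^2),
$$
where $\rho_k^2=\|x_k-h(y_k)\|^2+\operatorname{dist}(y_k,M)^2$. A Lyapunov function shows that the last error sums to $O(\varepsilon)$. The martingale part has total variance $O(\varepsilon)$, and Gronwall's inequality concludes. See Appendix B.

### 4.2 Discussion and tightness

With one step-size $\alpha$, the noise-induced drift and the variance per step are both of order $\alpha^2$, which leads to the diffusions of [10,15]. In TTSA they have orders $\alpha\beta$ and $\beta^2$. Separating the time scales thus makes the motion along $M$ deterministic. The next result shows that the rate in Theorem 1 cannot be improved.

**Theorem 2.** *There is an instance satisfying A.1–A.4 such that, with $k=\lfloor1/(\alpha\beta)\rfloor$,*
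$$
\liminf_{\alpha\to0,\ \beta/\alpha\to0}\ \frac{\mathbb E\|y_k-u(\alpha\beta k)\|^2}{\beta/\alpha+\alpha^2}>0.
$$

For decreasing step-sizes, the total time available to the flow is $\sum_k\alpha_k\beta_k$.

**Theorem 3.** *Assume A.1–A.4. Suppose that $\alpha_k$ and $\beta_k/\alpha_k$ are nonincreasing and tend to zero, and that $\sum_k\beta_k=\infty$.*

1. *If $\sum_k\alpha_k\beta_k<\infty$, then $y_k$ converges almost surely to a point of $M$.*
2. *If $\sum_k\alpha_k\beta_k=\infty$, then almost surely $y_k$ either converges to a zero of $W$ or does not converge.*

Section 6 gives an instance where $W$ has no zero and A.1 holds for all sufficiently small step-sizes. The criterion is therefore exact.

The exponents $\alpha_k\asymp k^{-2/5}$ and $\beta_k\asymp k^{-3/5}$, familiar from bilevel optimization [9], lie on the divergent side. The slow iterate can thus fail to converge although $\sum_k\beta_k^2<\infty$ and every solution of (2) converges.

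## 5 The Steady-State Analysis on the Manifold

A *steady state* is an invariant law of $(x_k,y_k,\xi_k)$ carried by $\mathcal X\times\mathcal Y\times\Xi$. The chain is Feller, so under A.1 every limit point of its time-averaged laws is a steady state. We do not assume uniqueness.

Let $Z$ be the zero set of $W$. For $u\in M$, define the tangential noise covariance $\Omega(u)=P(u)\Gamma_wP(u)^\top$, with $\Gamma_w$ evaluated at $(h(u),u)$.

**B.1.** The set $Z$ is finite and nonempty, and $\Omega(u)$ is positive definite on $T_uM$ for each $u\in Z$. There is a smooth $V:M\to\mathbb R$ with $DV=0$ on $Z$ and $DV\,W\le-c\operatorname{dist}(\cdot,Z)^2$ on $M$.

The conditions on $W$ hold, for example, when it is the negative gradient of a Morse function. We call $u\in Z$ a *sink* if $H_u=DW(u)$ is Hurwitz on $T_uM$. We write $Z_s$ for the set of sinks.

### 5.1 Main result

**Theorem 4.** *Assume A.1–A.4 and B.1, and fix an integer $q\ge2$. There are $\eta,c,C>0$ such that the following holds in every steady state with $\alpha\le\eta$ and $\alpha^q\le\beta\le\eta\alpha$.*

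1. *The slow iterate concentrates on the sinks:*
$$
c\,\frac\beta\alpha\le\mathbb E\operatorname{dist}(y,Z_s)^2\le C\Big(\frac\beta\alpha+\alpha^2\Big).
$$
2. *If $Z_s=\{u^*\}$, then $\|\mathbb Ey-u^*\|\le C(\alpha+\beta/\alpha)$.*
3. *If $Z_s=\{u^*\}$, there are deterministic smooth maps $\theta_\alpha=\Pi+O(\alpha)$ from $\mathcal Y$ to $M$ such that, as $\alpha\to0$ and $\beta/\alpha\to0$ in the above range,*
$$
\sqrt{\alpha/\beta}\,\big(\theta_\alpha(y)-u^*\big)\Rightarrow\mathcal N(0,S),\qquad H_{u^*}S+SH_{u^*}^\top+\Omega(u^*)=0\ \text{ on }T_{u^*}M.
$$
*If also $\beta/\alpha^3\to\infty$, then $\theta_\alpha(y)$ can be replaced by $y$.*

*Proof overview.* Stationarity of $V(U)$ puts $U$ within $O(\sqrt{\beta/\alpha})$ of $Z$. To exclude unstable zeros, we compose $V$ with the flow of $W$ over a long fixed time. This makes $D^2V:\Omega$ negative at each of them, so the noise itself decreases $V$ there. Stationarity of $V(U)^2$ then bounds their mass. Near a sink, we solve a limiting equation for the characteristic function. See Appendix E.

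### 5.2 Discussion

At an isolated equilibrium, the bias shifts the answer slightly. On a manifold, it decides which answer is returned. The selected point does not depend on the step-sizes to leading order, and it may be far from the point $\Pi(y_0)$ predicted by (2).

The fast step-size also changes role, because it now supplies the restoring force along $M$. In the range $\alpha^3\le\beta\ll\alpha$, the MSE has exact order $\beta/\alpha$, so reducing $\alpha$ at fixed $\beta$ makes it larger. At $\beta=\alpha^{3/2}$ it has order $\sqrt\alpha$, compared with $O(\alpha)$ in [14].

## 6 Illustrations

**Motion caused only by the kernel.** Identify $\mathbb R^2$ with $\mathbb C$, and let $M$ be the unit circle. Take $x\in\mathbb R$, $\xi\in\{-1,1\}$ and
$$
f=x+\xi,\qquad g=y-\frac y{|y|}+\xi\,iy.\tag{4}
$$
Let $\xi$ change sign with probability $(1+e^{2x\gamma(y)})^{-1}$, where $\gamma$ is smooth and real-valued.

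The stationary law of the noise is always uniform. Hence $\bar f=x$ and $\bar g=y-y/|y|$: the averaged equations are decoupled and do not involve $\gamma$. Assumptions A.2–A.4 hold with $r_0=1$, and A.1 is checked in Appendix C.

Here $B=0$ and $K_z\xi=\tanh(x\gamma)\xi$, so $v_w=\frac12(e^{2x\gamma}-1)\xi\,iy$. Formula (3) gives
$$
W(u)=\gamma(u)\,iu,\qquad \Omega(u)=1\ \text{ on }T_uM.
$$
For $\gamma\equiv1$, the iterate rotates by about $\alpha\beta$ radians per step, and $W$ has no zero. For $\gamma(y)=-\operatorname{Im}y$, the limiting angle solves $\dot\vartheta=-\sin\vartheta$, and the algorithm selects $u^*=1$. When $\alpha^3\ll\beta\ll\alpha$, the stationary angle is then asymptotically Gaussian with variance $\beta/(2\alpha)$. These two algorithms have the same averaged equations, and the same noise law at every equilibrium.

**Descent and descent-ascent.** Suppose that $\bar f=\nabla_x\mathcal L$ and $\bar g=\pm\nabla_y\mathcal L$ satisfy our assumptions. Let the noise be additive and i.i.d., with $\Gamma_f=\sigma^2I$. Then $DG$ is symmetric, so $P$ is orthogonal. Also $\Sigma=\sigma^2A^{-1}/2$ and $D_x^2\bar w_j=\pm\partial_{y_j}A$. Therefore
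$$
W=\mp\frac{\sigma^2}4\,\nabla_M\log\det A.
$$
Among equally good solutions, a minimizing slow player moves toward flat inner problems, while a maximizing one moves toward sharp inner problems. A related log-determinant appears for one time scale in [15].

## 7 Conclusion

On a manifold of equilibria, the bias of TTSA generates a flow with clock $\sum_k\alpha_k\beta_k$. This flow governs the finite-time trajectory, the selected equilibria and convergence under decreasing step-sizes. Our results assume smooth data and, like [14], confinement of the iterates. We have not determined whether Theorem 4 holds when $\beta$ is smaller than every power of $\alpha$, or how a steady state divides its mass among several sinks.

## A Main notations

Throughout the appendix,
$$
\varepsilon=\beta/\alpha,\qquad\hat x=x-h(y),\qquad\hat y=y-p(y),\qquad\rho^2=\|\hat x\|^2+\|\hat y\|^2.
$$
We enlarge $\mathcal Y$ to a closed tube around $M$, and $\mathcal X$ to a ball containing $h(\mathcal Y)$. On these sets, $\|G\|\le C\|\hat y\|$ and $\|\bar g\|\le C\rho$. Pointwise $O(\cdot)$ bounds are uniform on $\mathcal X\times\mathcal Y\times\Xi$ for small $\alpha,\varepsilon$. Functions on $M$ are extended to $\mathcal U$ by composition with $p$.

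A prime denotes the value after one step, so $z'=z-\alpha\big(f(z,\xi'),\varepsilon g(z,\xi')\big)$. The one-step drift operator is
$$
\mathcal A\Phi(z,\xi)=\sum_{\xi'}K_z(\xi,\xi')\Phi(z',\xi')-\Phi(z,\xi).
$$
We write $\mathcal A_0$ for this operator at $\varepsilon=0$, and we treat $\alpha,\varepsilon$ as independent real variables near zero.

If $\Phi$ is smooth in $(\alpha,\varepsilon)$, integrating $\partial_\alpha\partial_\varepsilon\Phi$ over a rectangle gives
$$
\Phi|_{\alpha=0}=0\ \text{ and }\ \Phi|_{\varepsilon=0}=O(\alpha^q)\quad\Longrightarrow\quad\Phi=O(\alpha^q+\beta).\tag{5}
$$
Lemmas 1–5 are stated and proved in Appendix F. Their proofs do not use the theorems.

## B Proof of Theorem 1: The third time scale

Take $U$ from Lemma 3 with $q=2$, and let $U_k$ be its value at time $k$. Then
$$
U_{k+1}=U_k+\alpha\beta W(U_k)+m_{k+1}+r_k,\qquad\|r_k\|\le C\alpha\beta(\alpha+\varepsilon)+Ca_k,\tag{6}
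$$
where $a_k=\beta\varepsilon\rho_k^2$ and $(m_k)$ are martingale differences bounded by $C\beta$.

Let $k_T=\lfloor T/(\alpha\beta)\rfloor$, so that $k_T\beta^2\le T\varepsilon$. Summing Lemma 4(b) gives, for every $k$,
$$
\mathbb E\Big[\sum_{k\le j<k_T}a_j\,\Big|\,\mathcal F_k\Big]\le C(1+T)\varepsilon.
$$
Since $(\sum_k a_k)^2\le2\sum_ka_k\sum_{j\ge k}a_j$, two applications of this bound yield $\mathbb E(\sum_{k<k_T}a_k)^2\le C_T\varepsilon^2$. Together with Doob's inequality, this gives
$$
\mathbb E\Big(\sum_{k<k_T}\|r_k\|\Big)^2\le C_T(\alpha+\varepsilon)^2,\qquad
\mathbb E\max_{k\le k_T}\Big\|\sum_{j=1}^km_j\Big\|^2\le CT\varepsilon.
$$
The points $u(\alpha\beta k)$ satisfy the recursion in (6) with no martingale term and with remainder $O(\alpha^2\beta^2)$. Also $U_0-u(0)=O(\alpha+\varepsilon)$, and $W$ is Lipschitz on $M$. The discrete Gronwall inequality therefore gives
$$
\mathbb E\max_{k\le k_T}\|U_k-u(\alpha\beta k)\|^2\le C_T(\varepsilon+\alpha^2).
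$$
Finally, Lemmas 3(a) and 4(c) give $\mathbb E\|y_k-U_k\|^2\le Ce^{-\mu_g\beta k/2}+C(\alpha+\varepsilon)^2$. ∎

## C Proof of Theorem 2: Lower bound

Let $M$ be the unit circle in $\mathbb C$. Let all the variables $\xi_k^x,\xi_k^y$ be independent uniform signs. Take $x_0=0$, $y_0=1$ and
$$
f=x+\xi^x,\qquad g=y-\frac y{|y|}-(x^2+\xi^y)\,iy.
$$

Both here and in (4), the interval $|x|\le1$ is invariant when $\alpha\le1$. In both cases the slow update has the form
$$
y_{k+1}=y_k-\beta\big(y_k-y_k/|y_k|\big)+i\beta s_ky_k,\qquad s_k\in[-2,2].
$$
On the annulus $1/2\le|y|\le3/2$, this gives
$$
|y_{k+1}|-1=(1-\beta)(|y_k|-1)+O(\beta^2),\qquad\vartheta_{k+1}-\vartheta_k=\beta s_k+O(\beta^2),
$$
where $\vartheta_k$ is a lift of the argument of $y_k$. The annulus is thus invariant for small $\beta$, which proves A.1 for both examples.

In the present example, $h=0$, $B=0$, $\Sigma=1/2$ and $v_w=0$. Assumptions A.2–A.4 hold, $W(u)=iu/2$, and $u(t)=e^{it/2}$.

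Squaring the fast recursion and summing gives
$$
(2-\alpha)\beta\sum_{j<k}x_j^2=\alpha\beta k-\varepsilon x_k^2-2\beta(1-\alpha)\sum_{j<k}x_j\xi^x_{j+1}.
$$
Take $k=\lfloor1/(\alpha\beta)\rfloor$. Since $\mathbb Ex_j^2\le\alpha$, the last term has $L^2$ norm $O(\sqrt\beta)=o(\sqrt\varepsilon)$. Moreover $k\beta^2\le\varepsilon$. The central limit theorem for $\sum_j\xi_j^y$ now gives
$$
\vartheta_k-\tfrac12\alpha\beta k=\big(\tfrac14+o(1)\big)\alpha+\sqrt\varepsilon\,X,\qquad X\Rightarrow\mathcal N(0,1).
$$
The event $\{1\le X\le2\}$ has probability bounded away from zero. On this event, the angular error tends to zero and is at least $c(\alpha+\sqrt\varepsilon)$. Since $|y_k|\ge1/2$, the Euclidean error is also at least $c(\alpha+\sqrt\varepsilon)$. ∎

## D Proof of Theorem 3: Decreasing step-sizes

Discard finitely many steps so that the lemmas apply, and take $q=2$. At time $k$, evaluate the functions $U,L_y,L$ of Lemmas 3 and 4 with parameters $(\alpha_k,\varepsilon_k)$.

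These functions are Lipschitz in the parameters. Thus (6) and Lemma 4(a,b) remain valid with an additional error $O(\delta_k)$, where
$$
\delta_k=(\alpha_k-\alpha_{k+1})+(\varepsilon_k-\varepsilon_{k+1})
$$
is nonnegative and summable. Summing Lemma 4(b) gives
$$
\mathbb E\sum_{k<n}\big(a_k+\|r_k\|\big)\le C+C\sum_{k<n}\alpha_k\beta_k(\alpha_k+\varepsilon_k).\tag{7}
$$

**Part 1.** Here $\sum\beta_k^2<\infty$ and the right side of (7) is bounded. All three series in (6) converge almost surely, so $U_k$ converges.

We use the Robbins–Siegmund theorem [17]. It states that if nonnegative adapted sequences satisfy $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-c_k+d_k$ and $\sum d_k<\infty$ almost surely, then $X_k$ converges and $\sum c_k<\infty$ almost surely.

Applied to Lemma 4(a), it shows that $\|\hat y_k\|$ converges and that $\sum\beta_k\|\hat y_k\|^2<\infty$. As $\sum\beta_k=\infty$, we get $\hat y_k\to0$. Lemma 3(a) then gives $y_k-U_k\to0$.

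**Part 2.** Let $t_n=\sum_{k<n}\alpha_k\beta_k\to\infty$. The right side of (7) is $o(t_n)$. The martingale in (6) has variance $O(t_n)$, and $U_n$ is bounded. Hence
$$
\frac1{t_n}\sum_{k<n}\alpha_k\beta_kW(U_k)\to0\quad\text{in }L^1.
$$
Summing Lemma 4(a) likewise gives $\sum_{k<n}\beta_k\|\hat y_k\|^2\big/\sum_{k<n}\beta_k\to0$ in $L^1$.

On the event that $y_k$ converges to some $y_\infty$, these two averages converge to $W(\Pi(y_\infty))$ and $\operatorname{dist}(y_\infty,M)^2$. Both limits must therefore vanish almost surely on that event. ∎

## E Proof of Theorem 4: The steady state

**Choice of the Lyapunov function.** For $u\in Z$, let $Q_u$ be the Hessian of $V$ on $T_uM$. Expanding B.1 at $u$ gives
$$
Q_uH_u+H_u^\top Q_u\preceq-cI.\tag{8}
$$
Thus $H_u$ and $Q_u$ are invertible. By Lyapunov's theorem, $Q_u\succ0$ exactly when $u$ is a sink. A global minimizer of $V$ lies in $Z$ by B.1, so it is a sink, and $Z_s\ne\emptyset$.

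Let $\phi_t$ be the flow of $W$. For fixed $t$, the function $V\circ\phi_t$ also satisfies B.1, because $\phi_t$ is bi-Lipschitz and fixes $Z$. Its Hessian at $u\in Z$ is $Q_u(t)=e^{tH_u^\top}Q_ue^{tH_u}$. By (8),
$$
\frac d{dt}\,Q_u(t):\Omega(u)\le-c\,\big\|e^{tH_u}\Omega(u)^{1/2}\big\|_{\mathrm F}^2.
$$
If $u$ is not a sink, then $\|e^{tH_u}\|\ge1$, so the right side is bounded above by a negative constant. Replacing $V$ by $V\circ\phi_t$ for a large $t$, we may assume that $\Lambda\triangleq D^2V:\Omega$ is negative on $Z\setminus Z_s$.

Next, for each sink $u$ and a small $\delta>0$, consider the component of $\{V<V(u)+\delta\}$ containing $u$. On it, replace $V$ by $F_u(V)$, where $F_u$ is smooth and satisfies
$$
F_u'\ge1,\qquad F_u(s)=s\ \text{ for }s\ge V(u)+\delta/2,\qquad F_u(V(u))=\min V-1.
$$
This preserves B.1 and changes nothing near $Z\setminus Z_s$. After adding a constant, $V$ is nonnegative and vanishes exactly on $Z_s$, where its Hessian is positive definite. Consequently, on $M$,
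$$
\operatorname{dist}(\cdot,Z_s)^2\le CV,\qquad cV\le-V\Lambda+C\operatorname{dist}(\cdot,Z)^2.\tag{9}
$$
For the second inequality, use $\Lambda\le-c$ near $Z\setminus Z_s$, and $V\le C\operatorname{dist}(\cdot,Z)^2$ elsewhere.

**Centering.** Apply Lemma 3 with the given $q$. By the implicit function theorem, each $u\in Z$ continues smoothly to a zero $u_\alpha$ of $W_\alpha$. Using cut-off translations in charts, choose a smooth family of diffeomorphisms $\tau_\alpha$ of $M$ with $\tau_0=\mathrm{id}$ and $\tau_\alpha(u_\alpha)=u$.

Compose $\Theta$, $\theta_\alpha$ and $U$ with $\tau_\alpha$, and replace $W_\alpha$ by its push-forward. Identity (16) is preserved, so Lemma 3 remains true. Now $W_\alpha$ vanishes on $Z$, which gives $\|W_\alpha-W\|\le C\alpha\operatorname{dist}(\cdot,Z)$.

Put $d=\operatorname{dist}(U,Z)$ and $\nu=\varepsilon(1+\rho^2/\alpha)$. Since $\alpha^q\le\beta$, Lemmas 3(c) and 5(a) give
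$$
\mathcal AU=\alpha\beta\big(W(U)+r\big),\qquad\|r\|\le C(\alpha d+\nu),\qquad\mathbb E\nu^2\le C\varepsilon^2.\tag{10}
$$
As $\|DV(U)\|\le Cd$, B.1 and Young's inequality yield
$$
DV(U)\big(W(U)+r\big)\le-cd^2+C\nu^2.\tag{11}
$$
Letting $k\to\infty$ in Lemma 4(c) and using Lemma 3(a), we also have
$$
\mathbb E\|y-U\|^2\le C(\alpha+\varepsilon)^2.\tag{12}
$$

**Upper bound.** Expand the identity $\mathbb E[V(U')-V(U)]=0$ to first order. The remainder is $O(\beta^2)$. Dividing by $\alpha\beta$ and using (11) gives
$$
\mathbb Ed^2\le C\varepsilon.\tag{13}
$$

Write $\delta U=U'-U$. The increment of $V(U)^2/2$ equals
$$
V\,DV\,\delta U+\tfrac12V\,D^2V[\delta U,\delta U]+\tfrac12(DV\,\delta U)^2+O(\beta^3).
$$
Take expectations and divide by $\beta^2$. The first term contributes at most $C\varepsilon$ by (10) and (11). The third contributes at most $C\varepsilon$ by (13). Applying Lemma 5(b) to the second, we obtain
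$$
-\mathbb E[V\Lambda]\le C\,\mathbb E[V(\rho+\alpha+\varepsilon)]+C\varepsilon,
$$
where $V$ and $\Lambda$ are evaluated at $U$. By (9) and (13), the same bound holds for $c\,\mathbb EV$.

For any $\delta>0$, we have $V\rho\le\delta V+C\delta^{-3}\rho^4$. Choose $\delta$ and then $\eta$ small enough to absorb the multiples of $\mathbb EV$ on the right. Lemma 5(a) and (9) then give
$$
\mathbb E\operatorname{dist}(U,Z_s)^2\le C\,\mathbb EV(U)\le C(\varepsilon+\alpha^2).\tag{14}
$$
With (12), this proves the upper bound in part 1.

**Bias.** Suppose $Z_s=\{u^*\}$, and let $\tilde U$ be the orthogonal projection of $U-u^*$ on $T_{u^*}M$. Both $U-u^*-\tilde U$ and $W(U)-H_{u^*}\tilde U$ are $O(\|U-u^*\|^2)$.

Stationarity and (10) give $\mathbb EW(U)=O(\alpha+\varepsilon)$. Since $H_{u^*}$ is invertible, (14) yields $\mathbb EU-u^*=O(\alpha+\varepsilon)$. With (12), this proves part 2.

**Gaussian limit.** Consider any sequence of steady states in the allowed range with $\alpha,\varepsilon\to0$. Fix a sink $u$. Let $\kappa$ be a smooth cut-off with values in $[0,1]$, equal to one near $u$, and supported where $u$ is the nearest point of $Z$.

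Let $X$ be the orthogonal projection of $(U-u)/\sqrt\varepsilon$ on $T_uM$. When $\kappa(U)>0$, the discarded normal part is $O(d^2/\sqrt\varepsilon)$, which tends to zero in $L^1$.

For $\lambda\in T_uM$, define $F(U)=\kappa(U)e^{i\langle\lambda,X\rangle}$. Its derivatives satisfy
$$
DF=i\varepsilon^{-1/2}F\lambda^\top+O(1),\qquad D^2F=-\varepsilon^{-1}F\lambda\lambda^\top+O(\varepsilon^{-1/2}),\qquad D^3F=O(\varepsilon^{-3/2}).
$$
Expand $\mathbb E[F(U')-F(U)]=0$ to second order and divide by $\alpha\beta$.

- By (10) and (13), the first-order term is $\mathbb E[iF\langle\lambda,H_uX\rangle]+O(\alpha+\sqrt\varepsilon)$.
- By Lemma 5 and (13), the second-order term is $-\frac12\lambda^\top\Omega(u)\lambda\,\mathbb EF+o(1)$.
- The remainder is $O(\beta/\sqrt\varepsilon)=o(1)$.

By (13), the laws of $X$ weighted by $\kappa(U)$ have bounded second moments. Along a subsequence they converge weakly, and their Fourier transforms converge together with their gradients. The limiting transform $\varphi$ is $C^1$ and satisfies
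$$
\langle H_u^\top\lambda,\nabla\varphi(\lambda)\rangle=\tfrac12\lambda^\top\Omega(u)\lambda\,\varphi(\lambda).
$$
Integrating along the curve $e^{tH_u^\top}\lambda$, which tends to zero, gives
$$
\varphi(\lambda)=\varphi(0)e^{-\lambda^\top S_u\lambda/2},\qquad S_u=\int_0^\infty e^{tH_u}\Omega(u)e^{tH_u^\top}dt\succ0.
$$
By (14), along a common subsequence the masses $\varphi(0)$ of the sinks sum to one.

For a unique sink, it follows that $(U-u^*)/\sqrt\varepsilon\Rightarrow\mathcal N(0,S)$. Since $U=\theta_\alpha(y)+O(\varepsilon)$, this is the first claim of part 3. The second follows from (12), because $\beta/\alpha^3\to\infty$ means $\alpha=o(\sqrt\varepsilon)$.

**Lower bound.** Suppose that no pair $(c,\eta)$ works. Then there is a sequence as above with $\mathbb E\operatorname{dist}(y,Z_s)^2=o(\varepsilon)$. The maps $\theta_\alpha$ are uniformly Lipschitz. Hence, in probability, $U$ is within $o(\sqrt\varepsilon)$ of the deterministic set $\theta_\alpha(Z_s)$.

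Each limiting measure above is then supported on at most $|Z_s|$ points. But at least one of them is a positive multiple of a nondegenerate Gaussian in dimension $\dim M\ge1$. This is a contradiction. ∎

## F Supporting Lemmas

We use the following classical result on limit maps [5,6]; see also [10].

**Limit-map theorem.** *Consider a smooth vector field on an open set $O\subset\mathbb R^n$, and a smooth submanifold $\mathcal M\subset O$ consisting of zeros of the field. Suppose that at each point of $\mathcal M$ the Jacobian has $n-\dim\mathcal M$ eigenvalues with negative real part. If every forward trajectory stays in $O$ and converges to a point of $\mathcal M$, then the limit is a smooth function of the initial point.*

Put $N_\varepsilon(y)=(I-\varepsilon B(y)Dh(y))^{-1}$. For a function $\psi(z,\xi)$, put $\psi^\circ(y)=\bar\psi(h(y),y)$.

**Lemma 1.**

*(a) The map $\Pi$ is smooth, and $D\Pi=P$ on $M$. For $y$ near $\mathcal Y$ and small $|\varepsilon|$, there is a jointly smooth map $\Pi_\varepsilon(y)\in M$ with $\Pi_0=\Pi$ and $D\Pi_\varepsilon\,N_\varepsilon G=0$.*

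*(b) For smooth $\psi(z,\xi,\alpha)$, there is a smooth $\chi_\psi(z,\alpha)$ that vanishes on $\{x=h(y)\}$ and satisfies $D_x\chi_\psi\,\bar f=\bar\psi-\psi^\circ$.*

*(c) Let $\Delta:\mathcal U\to\mathbb R^{d_y}$ be smooth, with $\Delta(y)\in T_{\Pi(y)}M$. Then there is a smooth $s(y)\in T_{\Pi(y)}M$ with $Ds\,G=\Delta-\Delta\circ\Pi$.*

*Proof.* (a) Take an open tube containing $\mathcal Y$ whose closure lies in $\mathcal U$. On this tube, $\langle N_\varepsilon G,\hat y\rangle\ge\mu_g\|\hat y\|^2/2$ for small $|\varepsilon|$. Along $\dot y=-N_\varepsilon G$, both $\|\hat y\|$ and the speed therefore decay exponentially. Each trajectory converges to a point $\Pi_\varepsilon(y)\in M$.

At $u\in M$, the matrix $N_\varepsilon DG$ vanishes on $T_uM$. Its normal block has positive definite symmetric part. The limit-map theorem thus applies after adjoining the equation $\dot\varepsilon=0$. For $\varepsilon=0$, it applies on all of $\mathcal U$.

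The map $\Pi_\varepsilon$ is constant along trajectories, which gives $D\Pi_\varepsilon N_\varepsilon G=0$. Differentiating $D\Pi\,G=0$ at $u$ gives $D\Pi\,DG=0$. Since $\Pi$ is the identity on $M$, we get $D\Pi(u)=P(u)$.

(b) Let $\chi_\psi$ be the integral over $[0,\infty)$ of $\bar\psi-\psi^\circ$ along the solution of $\dot x=-\bar f(x,y)$, with $y,\alpha$ frozen. The integral converges by A.3, and differentiation along the flow gives the identity. For smoothness, adjoin the running integral as an extra coordinate and apply the limit-map theorem with $\mathcal M=\{x=h(y)\}$.

(c) Integrate $\Delta-\Delta\circ\Pi$ along (2) and argue as in (b). Since $\Pi$ is constant along the trajectory, the integrand stays in $T_{\Pi(y)}M$. ∎

The next lemma removes the fast iterate and the noise state from the slow drift.

**Lemma 2.** *Fix $q\ge2$. There are functions $Y(z,\xi,\alpha,\varepsilon)$, $\omega(z,\xi,\xi')$ and $b_\alpha(y)$, smooth in all their real arguments and with $b_0=b$, such that*
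$$
Y-y=O\big(\varepsilon(\rho+\alpha)\big),\qquad Y'-Y=-\beta\omega+O\big(\beta(\alpha+\varepsilon)\big),
$$
$$
\mathcal AY=-\beta\big(N_\varepsilon G+\alpha b_\alpha\big)+O\big(\beta^2+\alpha^q\beta+\beta\varepsilon\rho^2\big).
$$
*On $\{x=h(y)\}$, we have $\omega=w(\xi')+v_w(\xi')-v_w(\xi)$.*

*Proof.* **Frozen slow variable.** Given a smooth $\psi(z,\xi,\alpha)$, let $\zeta_\psi$ be the centered solution of
$$
(I-K)\zeta_\psi=\psi-\psi^\circ-D_x\chi_\psi\,Kf.
$$
The right side has $\pi$-mean zero by Lemma 1(b). The function $\alpha^{-1}\mathcal A_0(\chi_\psi+\alpha\zeta_\psi)$ is smooth, because $\chi_\psi$ does not depend on $\xi$. At $\alpha=0$, it equals
$$
-D_x\chi_\psi Kf+(K-I)\zeta_\psi=\psi^\circ-\psi.
$$
Hence there is a smooth function $\mathcal T\psi$ with
$$
\psi+\alpha^{-1}\mathcal A_0(\chi_\psi+\alpha\zeta_\psi)=\psi^\circ+\alpha\,\mathcal T\psi.
$$
Set $\psi_0=Kg$ and $\psi_{j+1}=\mathcal T\psi_j$. Define
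$$
\Psi=\sum_{j=0}^{q-1}\alpha^j(\chi_{\psi_j}+\alpha\zeta_{\psi_j}),\qquad b_\alpha=\sum_{j=1}^{q-1}\alpha^{j-1}\psi_j^\circ.
$$
The identities telescope to
$$
Kg+\alpha^{-1}\mathcal A_0\Psi=G+\alpha b_\alpha+\alpha^q\psi_q.\tag{15}
$$

**Identification of $b_0$.** Write $\chi=\chi_{\psi_0}$ and $\zeta=\zeta_{\psi_0}$. They do not depend on $\alpha$, and they satisfy
$$
D_x\chi\,\bar f=\bar g-G,\qquad\zeta=v_g-D_x\chi\,v_f.
$$
Differentiate the first identity once and twice in $x$ at $x=h(y)$. This gives $D_x\chi=B$ and
$$
D_x^2\chi[A\,\cdot,\cdot]+D_x^2\chi[\cdot,A\,\cdot]=D_x^2\bar w.
$$
Contracting with $\Sigma$ yields $D_x^2\chi:\Gamma_f=D_x^2\bar w:\Sigma$.

Taylor's formula gives $\psi_1|_{\alpha=0}=K\big[\tfrac12D_x^2\chi[f,f]-(D_x\zeta)f\big]$. At $x=h(y)$, we have $(D_x\zeta)f=(D_xv_w)f-D_x^2\chi[v_f,f]$. Therefore
$$
b_0=\tfrac12D_x^2\chi:\Gamma_f-\pi[(D_xv_w)f]=b.
$$

**Moving slow variable.** Define
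$$
R=D_y(N_\varepsilon\chi)+N_\varepsilon B\,Dh,\qquad Y=y-\varepsilon N_\varepsilon\Psi+\beta\varepsilon Rv_g.
$$
On $\{x=h(y)\}$, we have $\chi=0$ and $D_y\chi=-B\,Dh$. Thus $\chi$ and $R$ are both $O(\|\hat x\|)$, and the bound on $Y-y$ follows. Put
$$
\omega=g(z,\xi')-D_x\chi(z)f(z,\xi')+\zeta(z,\xi')-\zeta(z,\xi).
$$
This has the stated form on $\{x=h(y)\}$. By the equation for $\zeta$, its conditional mean given $(z,\xi)$ is $G(y)$.

We have $\Psi=\chi+\alpha(\zeta+\chi_{\psi_1})+O(\alpha^2)$, where $\chi$ and $\chi_{\psi_1}$ do not depend on $\xi$. Hence $(Y'-Y)/\beta$ is smooth in $(\alpha,\varepsilon)$. Using $I+\varepsilon N_\varepsilon B\,Dh=N_\varepsilon$, its value at $\alpha=0$ is
$$
-N_\varepsilon\omega+\varepsilon R\big(g(z,\xi')+v_g(z,\xi')-v_g(z,\xi)\big).
$$
This proves the formula for $Y'-Y$.

Taking conditional means shows that $\beta^{-1}\mathcal AY=-N_\varepsilon G+\varepsilon R\bar g$ at $\alpha=0$. At $\varepsilon=0$, the function $\beta^{-1}\mathcal AY$ is the negative of (15). Applying (5) gives
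$$
\beta^{-1}\mathcal AY+N_\varepsilon G+\alpha b_\alpha-\varepsilon R\bar g=O(\alpha^q+\beta).
$$
Since $R\bar g=O(\rho^2)$, the lemma follows. ∎

We now remove the directions normal to $M$.

**Lemma 3.** *Fix $q\ge2$. There are $M$-valued maps $U(z,\xi,\alpha,\varepsilon)$ and $\theta_\alpha(y)$, and vector fields $W_\alpha$ on $M$, all jointly smooth, such that $\theta_0=\Pi$, $W_0=W$, and:*

*(a) $U=\theta_\alpha(y)+O(\varepsilon)$ and $\|U-y\|\le C(\|\hat y\|+\alpha+\varepsilon)$;*

*(b) $U'-U=-\beta D\Pi(y)\,\omega+O\big(\beta(\alpha+\varepsilon)\big)$;*

*(c) $\mathcal AU=\alpha\beta W_\alpha(U)+O\big(\beta^2+\alpha^q\beta+\beta\varepsilon\rho^2\big)$.*

*Proof.* We construct $\theta_\alpha$ and $W_\alpha$ by induction, with $\theta_\alpha(y)$ defined for $(y,\alpha)$ in a neighborhood of $\mathcal U\times\{0\}$. Suppose that, for some $j\ge1$,
$$
-D\theta_\alpha(G+\alpha b_\alpha)-\alpha W_\alpha(\theta_\alpha)=\alpha^j\Delta(y)+O(\alpha^{j+1}).
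$$
This holds for $j=1$ with $\theta_\alpha=\Pi$, $W_\alpha=0$ and $\Delta=-D\Pi\,b$.

The left side is tangent to $M$ at $\theta_\alpha(y)$, so $\Delta(y)\in T_{\Pi(y)}M$. Take $s$ from Lemma 1(c), and make the replacements
$$
\theta_\alpha\leftarrow p(\theta_\alpha+\alpha^js),\qquad W_\alpha\leftarrow W_\alpha+\alpha^{j-1}\Delta|_M.
$$
Since $Dp(\Pi(y))s(y)=s(y)$, the change in $\theta_\alpha$ is $\alpha^js$ plus $\alpha^{j+1}$ times a smooth function. The coefficient of $\alpha^j$ therefore becomes $\Delta-Ds\,G-\Delta\circ\Pi=0$.

After $q-1$ steps, the defect is $O(\alpha^q)$. The first step sets $W_0=-Pb=W$, and later steps leave $W_0$ unchanged.

Now put $\Theta=p(\theta_\alpha+\Pi_\varepsilon-\Pi)$. It equals $\Pi_\varepsilon$ at $\alpha=0$ and $\theta_\alpha$ at $\varepsilon=0$. Lemma 1(a) and (5) give
$$
-D\Theta\,(N_\varepsilon G+\alpha b_\alpha)=\alpha W_\alpha(\Theta)+O(\alpha^q+\beta).\tag{16}
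$$
Define $U=\Theta(Y)$. Parts (a) and (b) follow from Lemma 2 and the bound $\|\Pi(y)-y\|\le C\|\hat y\|$.

For (c), Taylor's formula gives $\mathcal AU=D\Theta(Y)\mathcal AY+O(\beta^2)$. Since $\mathcal AY=O(\beta(\rho+\alpha))$, replacing $D\Theta(Y)$ by $D\Theta(y)$ costs
$$
O\big(\beta\varepsilon(\rho+\alpha)^2\big)=O(\beta\varepsilon\rho^2+\beta^2).
$$
We then apply Lemma 2 and (16). Finally, replacing $W_\alpha(\Theta(y))$ by $W_\alpha(U)$ costs $O(\alpha\beta\varepsilon)=O(\beta^2)$. ∎

The last two lemmas control the remainders.

**Lemma 4.** *The function $L_y=\operatorname{dist}(Y,M)^2$ satisfies $\sqrt{L_y}=\|\hat y\|+O(\varepsilon)$. Moreover:*

*(a) $\mathcal AL_y\le-\mu_g\beta\|\hat y\|^2+C\beta(\varepsilon^2\rho^2+\alpha^2+\beta)$.*

*(b) There is a smooth function $L=O(\varepsilon)$ with $\mathcal AL\le-c\beta\varepsilon\rho^2+C\beta^2$.*

*(c) For constant step-sizes, $\mathbb E\|\hat y_k\|^2\le Ce^{-\mu_g\beta k/2}+C(\alpha+\varepsilon)^2$.*

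*Proof.* The first claim follows from $Y-y=O(\varepsilon)$.

(a) The gradient of $\operatorname{dist}(\cdot,M)^2$ at $Y$ is $2\hat y+O(\varepsilon\rho+\alpha)$. Lemma 2 gives $\mathcal AY=-\beta\big(G+O(\varepsilon\rho+\alpha)\big)$. By A.4,
$$
\mathcal AL_y\le-2\mu_g\beta\|\hat y\|^2+C\beta\|\hat y\|(\varepsilon\rho+\alpha)+C\beta(\varepsilon\rho+\alpha)^2+C\beta^2.
$$
Young's inequality concludes.

(b) For a smooth function $\Phi(z)$, put $\Phi^\sharp=\Phi-\alpha D_x\Phi\,v_f-\beta D_y\Phi\,v_g$. Taylor's formula and the Poisson equations give
$$
\mathcal A\Phi^\sharp=-\alpha D_x\Phi\,\bar f-\beta D_y\Phi\,\bar g+O(\alpha^2m_\Phi),\tag{17}
$$
where $m_\Phi$ bounds $\|D\Phi\|+\|D^2\Phi\|$ on the segments $[z,z']$. If $\Phi$ depends only on $y$, the error is $O(\alpha\beta m_\Phi)$.

For $L_x=(\|\hat x\|^2)^\sharp$, A.3 and the bound $\|\bar g\|\le C\rho$ yield
$$
\mathcal AL_x\le-2\mu_f\alpha\|\hat x\|^2+C\beta\|\hat x\|\rho+C\alpha^2\le-\mu_f\alpha\|\hat x\|^2+C\alpha\varepsilon^2\rho^2+C\alpha^2.
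$$
Set $L=\varepsilon^2L_x+\varepsilon L_y$. Then $\mathcal AL\le-\big(\min(\mu_f,\mu_g)-C\varepsilon^2\big)\beta\varepsilon\rho^2+C\beta^2$, which gives (b) for small $\varepsilon$.

(c) Since $\rho$ is bounded and $\beta=\alpha\varepsilon$, part (a) and the first claim give $\mathcal AL_y\le-\frac12\mu_g\beta L_y+C\beta(\alpha+\varepsilon)^2$. Iterate this inequality and use the first claim again. ∎

**Lemma 5.** *In any steady state with small $\alpha,\varepsilon$, the following hold.*

*(a) $\mathbb E\rho^4\le C\alpha^2$.*

*(b) Let $Q$ be a smooth field of bilinear forms on $\mathbb R^{d_y}$, indexed by $M$. Then, uniformly over bounded measurable $F:M\to\mathbb C$,*
$$
\begin{aligned}
\beta^{-2}\,\mathbb E\big[F(U)\,Q(U)[U'-U,U'-U]\big]={}&\mathbb E\big[F(U)\,Q(U):\Omega(U)\big]\\
&+O\Big(\mathbb E\big[|F(U)|(\rho+\alpha+\varepsilon)\big]+\mathbb E|F(U')-F(U)|\Big).
\end{aligned}
$$

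*Proof.* (a) Apply (17) to $\|\hat x\|^4$ and $\|\hat y\|^4$. The corresponding values of $m_\Phi$ are $O(\|\hat x\|^2+\alpha^2)$ and $O(\|\hat y\|^2+\alpha^2)$. Since $\mathbb E\mathcal A\Phi^\sharp=0$, A.3 and A.4 give
$$
\mathbb E\|\hat x\|^4\le C\,\mathbb E\big[\varepsilon\|\hat x\|^3\rho+\alpha\|\hat x\|^2+\alpha^3\big],\qquad
\mathbb E\|\hat y\|^4\le C\,\mathbb E\big[\|\hat y\|^3\|\hat x\|+\alpha\|\hat y\|^2+\alpha^3\big].
$$
By Young's inequality,
$$
\mathbb E\|\hat x\|^4\le C(\varepsilon^4\mathbb E\rho^4+\alpha^2),\qquad\mathbb E\|\hat y\|^4\le C(\mathbb E\|\hat x\|^4+\alpha^2).
$$
These imply (a) for small $\varepsilon$.

(b) By Lemma 3(a,b), the conditional mean of $\beta^{-2}Q(U)[U'-U,U'-U]$ is $\psi(z,\xi)+O(\alpha+\varepsilon)$, where
$$
\psi(z,\xi)=\sum_{\xi'}K_z(\xi,\xi')\,Q(\Pi(y))\big[D\Pi(y)\omega,D\Pi(y)\omega\big].
$$
At $z=(h(u),u)$ with $u\in M$, we have $\bar w=0$ and $K(w+v_w)=v_w$. The mean of $\omega\omega^\top$ under $\pi(\xi)K(\xi,\xi')$ is therefore
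$$
\pi\big[(w+v_w)(w+v_w)^\top\big]-\pi\big[v_wv_w^\top\big]=\Gamma_w.
$$
Thus $\bar\psi(h(u),u)=Q(u):\Omega(u)$. By Lemma 3(a), it follows that $\bar\psi(z)=Q(U):\Omega(U)+O(\rho+\alpha+\varepsilon)$.

It remains to replace $\psi$ by $\bar\psi$. Write $\psi-\bar\psi=(I-K)v$ with $v$ smooth. By stationarity,
$$
\mathbb E\big[F(U)(\psi-\bar\psi)\big]=\mathbb E\big[F(U')v(z',\xi')-F(U)v(z,\xi')\big].
$$
The right side is $O\big(\mathbb E|F(U')-F(U)|+\alpha\,\mathbb E|F(U)|\big)$, which completes the proof. ∎
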